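# Transmission-Rights Pricing and the Competitive Limit of Multi-Stage Electricity Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Allaz and Vila showed that a Cournot duopoly becomes competitive as the number $N$ of trading stages grows. We determine when this remains true once importers hold Physical Transmission Rights (PTRs). We assume known linear demand, constant marginal costs, sales that cannot be bought back, imports that cost no more than domestic production, and rights that cover only part of demand.

All equilibria, mixed ones included, converge to the competitive outcome if and only if no importer would withhold a right at the competitive price. This is an explicit bound on the transmission charge. When the bound fails, let $\Delta$ be the capacity that could be withheld and $\bar R$ the demand left to the duopoly. If $\bar R\ge3\Delta$, the highest equilibrium price is that of an Allaz–Vila market with only $\min\{N,\log_2(\bar R/\Delta)\}$ stages, up to an additive constant for a fixed number of importers. With equal costs, a right of size $10^{-6}\bar R$ thus sustains more than 5% of the Cournot margin, however many stages are opened.

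## Introduction

Electricity for a given hour of delivery is sold many times, in long-term, day-ahead, intraday and spot markets. One justification of this design is due to Allaz and Vila [1]. Each of two producers sells early to take demand from the other, and with $N$ stages their margin falls like $1/(2N+1)$. A second remedy for market power is the coupling of neighbouring zones, which lets foreign generators compete up to the limit of their transmission rights. European markets use both remedies at once, so it matters whether they work together.

De Belloy de Saint-Liénard, Marecek and Kungurtsev [2] combine them in a model of two coupled duopolies with two trading stages. They discuss the withholding of rights, their resale, use-it-or-lose-it rules and negative congestion charges. Their case for multi-stage markets refers to the limit of [1], which was proved without transmission constraints. We settle what becomes of this limit in a deterministic $N$-stage version of their model.

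The effect of rights on market power goes back to Joskow and Tirole [3], Bushnell [4], and Gilbert, Neuhoff and Newbery [5]. Murphy and Smeers [6] and Cai, Agarwal and Wierman [7] show, with one forward stage, that capacity limits can weaken or reverse the benefit of contracting. Convergence is also known to fail with infinitely many forward openings [8], with infinitely repeated spot markets [9], and with certain non-linear costs or demands [10]. Liski and Montero [11] find that unequal resource stocks soften forward competition.

Here the horizon is finite, delivery occurs once, and the market without imports has a unique equilibrium outcome. The idea of using a second equilibrium as a threat in a finite game is due to Benoît and Krishna [12]. What is new, to our knowledge, is the exact condition under which transmission rights supply such a threat, and the exact rate at which it spreads backwards through the stages.

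Under the assumptions listed in the abstract, we prove:

- a necessary and sufficient condition on the transmission charge for all equilibria to become competitive;
- a logarithmic law for the highest equilibrium price when this condition fails and $\bar R\ge3\Delta$, with matching bounds;
- consequences for congestion charges, penalties on unused rights, resale and expiry dates.

The equilibria that keep prices high use every right in full. The harm comes from the importer's option to wait, so statistics on the utilisation of the interconnector do not reveal it.

## I. Cournot competition in an $N$-stage market with transmission rights

### A. Introduction to the model

As in [2], the two zones can be cleared separately, and we consider the importing zone $A$. Its inverse demand is $D-ez$, with $e>0$. Domestic generators $1$ and $2$ have marginal cost $\alpha_A$. Each importer $j$ in a finite non-empty set $J$ has marginal cost $\alpha_B$, pays a charge $\eta$ per unit, and holds rights $K_j\ge0$. In [2], $J=\{3,4\}$. Payments for the rights are sunk.

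We write the price as $\alpha_A+ep$, call $p$ the margin, and divide profits by $e$. Table I lists the notation.

| Symbol | Definition |
|---|---|
| $\bar a=(D-\alpha_A)/e$ | Demand at the domestic marginal cost |
| $\delta=(\alpha_A-\alpha_B-\eta)/e$ | Cost advantage of imports |
| $K=\sum_jK_j$ | Total rights |
| $\bar R=\bar a-K$ | Demand left to the duopoly |
| $\Delta=\sum_j(K_j-\delta)^+$ | Capacity that could be withheld |
| $n$ | Number of stages left |
| $a$ | $\bar a$ minus all past sales |
| $k_j$ | Rights that importer $j$ has not yet used |
| $R=a-\sum_jk_j$ | Residual demand |
| $x_i$ | Sales of generator $i$ from the current stage on |

*Table I: Notation.*

There are $N$ stages, the last of which is the spot market. In each stage the generators sell simultaneously. A domestic generator chooses a quantity in $[0,\bar a]$, and importer $j$ chooses one in $[0,k_j]$. Sales are observed, binding, and cannot be bought back. The spot margin is $p=a-\sum_ix_i$. Generators may randomize and may use a public random signal at the start of each stage.

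**Assumption 1 (No arbitrage).** The price in each stage is the expected spot price, given the history and the sales of that stage.

**Assumption 2 (Economic but limited imports).** $\delta\ge0$ and $\bar R>0$.

Both assumptions hold throughout. The competitive outcome then has $p=0$ and uses all rights.

Revenue from past sales is sunk. By Assumption 1, the remaining expected profit is $\mathbb E[px_i]$ for a domestic generator and $\mathbb E[(p+\delta)x_j]$ for an importer. An *equilibrium* is a Borel strategy profile in which, after every history, each generator's current sale maximizes this profit. As the horizon is finite, this is subgame perfection under the price rule of Assumption 1.

**Lemma 3.** An equilibrium exists.

*Proof.* Harris, Reny and Robson [13] prove the following; see also [14, Prop. 3]. A multi-stage game with finitely many players, observed past moves, non-empty compact action sets depending continuously on the history, and continuous payoffs has a subgame-perfect equilibrium when a uniform public signal is available in each stage. Apply this with one player for each generator and stage, whose payoff is $px_i$ or $(p+\delta)x_j$. ∎

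To construct a particular equilibrium, we prescribe the current sales, an equilibrium to follow them, and an equilibrium to follow each unilateral deviation. We then check that no such deviation pays. After simultaneous deviations, play continues with a fixed equilibrium from Lemma 3. All our prescriptions are Borel.

A subgame is described by its *state* $(n,a,(k_j))$. A sale by an importer leaves $R$ unchanged, while a domestic sale lowers it. Market clearing reads

$$p+x_1+x_2=R+\sum_j(k_j-x_j).\tag{1}$$

At a state with $R>0$, the *Allaz–Vila (AV) outcome* is

$$p=\frac{R}{2n+1},\qquad x_1=x_2=np,\qquad x_j=k_j\quad(j\in J).\tag{2}$$

### B. Generation game

In the last stage each expected profit is strictly concave in the generator's own sale, so nobody randomizes. The first-order conditions are

$$x_1=x_2=p^+,\qquad x_j=\min\{k_j,(p+\delta)^+\}.\tag{3}$$

Together with $p=a-\sum_i x_i$, they determine $p$ uniquely. At $p=0$, importer $j$ withholds $(k_j-\delta)^+$, which explains the definition of $\Delta$.

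**Lemma 4.** At any state, every equilibrium has the following properties almost surely.

1. If $p\ge0$, then $p+x_1+x_2\le R+\sum_j(k_j-\delta)^+\le R+\Delta$.
2. If $n=1$, the outcome is (2) when $R>3\Delta$, and $p\le\Delta$ otherwise.

*Proof.* By (3), when $p\ge0$ importer $j$ leaves at most $(k_j-\delta)^+$ unused. Now (1) gives the first claim. For the second, if $R>3\Delta$ then (2) satisfies (3). Conversely, if $p>\Delta$ then no right is unused, so $R=3p>3\Delta$. ∎

### C. The effective number of stages

Let $p_N^{\max}$ be the supremum of $\mathbb E[p]$ over all equilibria of the $N$-stage market.

**Theorem 5.** Under Assumptions 1 and 2:

1. If $\Delta=0$, every equilibrium yields the AV outcome, and $p_N^{\max}=\bar R/(2N+1)$.
2. If $\Delta>0$, then $\liminf_{N\to\infty}p_N^{\max}>0$.
3. Suppose $0<\Delta\le\bar R/3$. Put $L=\log_2(\bar R/\Delta)$ and define $\nu_N$ by $p_N^{\max}=\bar R/(2\nu_N+1)$. There is an absolute constant $c_0$ such that, for all $N$,

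$$\min\{N,\;L-c_0\}\;\le\;\nu_N\;\le\;\min\{N,\;L+\log_2|J|+10\}.$$

Moreover, in case 3 the AV outcome is the only equilibrium outcome when $N\le L-c_0$.

The proof occupies Sections II and III. The constant $c_0$ that it gives is large, and we have not tried to reduce it.

## II. Model 1: A single holder of transmission rights

### A. Description of the model

We first consider states in which at most one importer has rights left. We call this importer $3$ and write $k$ for its rights. Put

$$\rho_n=2^n-1,\qquad M_n=3\rho_n+1,\qquad u=\frac{a-\rho_n\delta}{M_n},$$

$$\tau_1=1,\qquad \tau_2=\tfrac{25}{8},\qquad \tau_n=2\rho_n\quad(n\ge3).$$

We divide the states into three regions and assign an outcome to each.

- **Exclusion, $\mathcal X_n$:** $a\le\min\{k,\rho_n\delta\}$. Here $x_1=x_2=0$. The importer sells $a$ if $a\ge\delta$, and the monopoly quantity $\min\{k,(a+\delta)^+/2\}$ if $a\le\delta$. In both cases $p\le0$.
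- **Free flow, $\mathcal F_n$:** $u>0$ and $k\ge\rho_n\delta+\tau_nu$. Here $p=u$, $x_1=x_2=\rho_nu$ and $x_3=\rho_n(u+\delta)$. This is the usual Allaz–Vila recursion for three unconstrained firms (cf. [15]).
- **Congestion, $\mathcal C_n$:** all other states. Here $R>0$, as checked in Appendix A, and the outcome is (2).

### B. Resolution of the model

#### 1) Reference equilibria

**Lemma 6.** At every state with at most one holder of rights, the assigned outcome is that of a pure equilibrium. We call it the *reference equilibrium*.

The next lemma allows any number of holders. Put $\theta_3=2$, and $\theta_n=(2\rho_n-2n+1)/(2n+1)$ for $n\ne3$. The sequence $\theta_n=\frac13,\frac35,2,\frac{23}9,\dots$ increases to infinity.

**Lemma 7.** If $R>0$ and $k_j-\rho_n\delta\le\theta_nR$ for all $j$, then the AV outcome is an equilibrium outcome. With a single holder, the equilibrium is pure.

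*Proof of Lemmas 6 and 7.* See Appendix A. ∎

We will repeatedly evaluate a deviation made with $n$ stages left and followed by a reference outcome with margin $p'$. Let $b$ be $a$ minus the current sales of the deviator's rivals, and let $k'$ be the rights left. Market clearing gives the deviator's total sales, current sale included:

$$\begin{array}{l|ccc}
 & \mathcal X_{n-1} & \mathcal F_{n-1} & \mathcal C_{n-1}\\ \hline
\text{domestic} & \text{(profit}\le0) & b-\rho_{n-1}\delta-\rho_np' & b-k'-np'\\
\text{importer} & b-p' & b-\rho_np' & b-(2n-1)p'
\end{array}\tag{4}$$

#### 2) A threat whose range doubles with each stage

**Lemma 8.** Let a single importer hold $k=\delta+w$, with $w>0$. If $n\ge3$ and $R+w\le2^{n-4}w$, there is a pure equilibrium with $p\le w/2$.

*Proof.* The value of $k$ is fixed throughout.

**Case 1: $2\delta\ge w/4$.** Put $w_0=\min\{w,2\delta\}\ge w/4$. We show that for $n\ge2$ and

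$$a\le\delta+2^{n-2}w_0$$

there is a pure equilibrium with $p\le0$. This suffices, because $a-\delta=R+w$.

If $n=2$, then $a\le\min\{k,3\delta\}$ and the state is in $\mathcal X_2$. If $a\le\delta$, the state is in $\mathcal X_n$.

Otherwise, let each domestic generator sell $(a-\delta)/2$ while the importer waits. The next state has intercept $\delta$ and lies in $\mathcal X_{n-1}$. Its reference equilibrium gives $p=0$ and an importer's profit of $\delta^2$.

A domestic deviation leaves an intercept of at most $(a+\delta)/2\le\delta+2^{n-3}w_0$. By induction it can be followed by an equilibrium with margin at most $0$. If the importer deviates and sells $x$ in total, the margin is at most $\delta-x$. Its profit is then at most $(2\delta-x)x\le\delta^2$.

**Case 2: $2\delta<w/4$.** Put $v=k-3\delta\in(3w/4,w]$ and $P=11v/25$, so that $w/4<P<w/2$. We record two facts.

(a) With at least two stages left, $R\ge5P$, and rights at most $k$, Lemma 7 applies. Indeed, $v\le\theta_2\cdot5P$.

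(b) With at least two stages left, $R<5P$, and rights $k$, the reference margin is at most $P$. In $\mathcal C$ it is at most $R/5$. In $\mathcal F$ it is at most $(R+v)/10<8v/25<P$. With exactly two stages left, such a state is not in $\mathcal C_2$: either $a\le3\delta<k$, or $0<\tau_2u<\frac{25}8\cdot\frac{8v}{25}=v$.

We claim that for $n\ge3$ and $5P\le R\le(5+2^{n-2})P$, the outcome

$$p=P,\qquad x_1=x_2=(R-P)/2,\qquad x_3=k\tag{5}$$

is that of a pure equilibrium. With (b), this proves the lemma, because $2^{n-4}w\le2^{n-2}P$. By (a), the outcome (5) is also an equilibrium outcome for $n=2$ and $R=5P$.

Let each domestic generator sell $g=(R-5P)/2$ while the importer waits. Continue with (5) at residual demand $5P$. Each domestic generator earns $P(g+2P)$. There are three kinds of deviation.

*The importer sells early.* The residual demand is still $5P$. Continue with the AV outcome, as (a) permits. The importer sells $k$ in total, at the margin $5P/(2n-1)\le P$, and does not gain.

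*A domestic generator sells less than $g$.* The new residual demand $R'$ lies in $(5P,(5+2^{n-3})P]$.

- If $n\ge4$, continue with (5), by induction. The margin is $P$ and the rival's later sales exceed $2P$. The deviator therefore sells less than $g+2P$.
- If $n=3$, continue with the AV outcome, whose margin is $p'=R'/5>P$. The deviator earns $p'(g+5P-3p')$. Since $g\le P$, this decreases in $p'$ for $p'\ge P$, so it is at most $P(g+2P)$.

*A domestic generator sells more than $g$.* Then $R'<5P$. Continue with the reference equilibrium, whose margin is $p'\le P$ by (b). In $\mathcal X_{n-1}$ the deviator earns at most $0$. In $\mathcal F_{n-1}$, by (4) with $b=g+5P+k$, it earns at most

$$p'g+p'\Big(\frac{16v}5-7p'\Big)\le Pg+\frac{64}{175}v^2<Pg+2P^2.$$

By (b), the region $\mathcal C_{n-1}$ is reached only if $n\ge4$. There the deviator earns

$$p'g+p'(5P-np')\le Pg+\frac{25}{16}P^2<Pg+2P^2.$$

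No deviation pays, and the claim follows. ∎

### C. An analysis of the first model

An unused right creates a second equilibrium, with a low price, when the residual demand is comparable to $w$. The duopolists can reach this region from further away by each selling half of the excess demand. One who abstains only halves the excess, and meets the same strategies in the next stage. Each additional stage therefore doubles the range of the threat. After about $\log_2(\bar R/w)$ stages, an arbitrarily small right affects the whole market.

## III. Model 2: Several holders of transmission rights

### A. Description

We return to an arbitrary allocation $(K_j)_{j\in J}$. We first use Lemma 8 to stop domestic trading until a bounded number of stages is left. We then show that no equilibrium can spread a threat faster than by doubling, apart from a constant factor.

### B. Resolution of the model

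#### 1) Equilibria that stall

**Theorem 9.** Suppose $\Delta>0$, and put

$$w=\min\Big\{\max_jK_j-\delta,\ \frac{\bar R}{32}\Big\},\qquad n^*=\Big\lceil\log_2\frac{\bar R}{w}\Big\rceil+5.$$

For all sufficiently large $N$, there is an equilibrium in which all rights are used and

$$p=\frac{\bar R}{2n^*+1}.$$

If $\Delta\le\bar R/3$, this holds for every $N\ge n^*$.

*Proof.* If $\Delta\le\bar R/3$ and $N=n^*$, apply Lemma 7. Otherwise take $N>n^*$ with $\Delta\le\theta_{N-1}\bar R$. This inequality holds for large $N$, and for all $N\ge2$ when $\Delta\le\bar R/3$.

Let importer $3$ have the largest holding. Play is as follows.

- In the first stage, importer $3$ sells all but $\delta+w$ of its rights. The other importers sell all of theirs, and the domestic generators sell nothing.
- Nobody sells again until $n^*$ stages are left.
- The generators then play the AV outcome, which Lemma 7 permits because $w\le\bar R/32$.

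Consider a deviation with $r>n^*$ stages left.

If an importer deviates, the residual demand remains $\bar R$. Continue with the AV outcome for $r-1$ stages. Lemma 7 applies in the first stage by the choice of $N$, and in later stages because $w\le\bar R/32$. The importer sells the same total quantity at the margin $\bar R/(2r-1)\le\bar R/(2n^*+1)$, and does not gain.

If a domestic generator deviates, the new residual demand $R'$ satisfies

$$R'+w\le2\bar R\le2^{n^*-4}w\le2^{(r-1)-4}w.$$

Continue with Lemma 8. The margin is at most $w/2$. If it is positive, Lemma 4 bounds the deviator's total sales by $\bar R+w$. The deviator thus earns at most $w(\bar R+w)/2$, whereas compliance earns

$$\frac{n^*\bar R^2}{(2n^*+1)^2}\ge\frac{\bar R^2}{4n^*+5}.$$

Put $\kappa=\bar R/w\ge32$. Then

$$4n^*+5<4\log_2\kappa+29\le2(\kappa-1)<\frac{2\kappa^2}{\kappa+1},$$

so compliance is better. ∎

Table II illustrates the theorem. Without the interconnector, the margin would tend to zero.

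| $K/\bar R$ | $n^*$ | Share of the Cournot margin $\bar R/3$ sustained for all $N\ge n^*$ |
|---|---|---|
| $10^{-2}$ | 12 | 12.0% |
| $10^{-3}$ | 15 | 9.7% |
| $10^{-6}$ | 25 | 5.9% |

*Table II: One importer and equal costs ($\delta=0$).*

#### 2) A bound on all equilibria

Define

$$T_1=3\Delta,\qquad T_{n+1}=\begin{cases}288(2n+1)^2\,T_n,&n\le26,\\ 2T_n+\Delta,&n\ge27.\end{cases}$$

Then $T_{n+1}\ge2T_n$. From $n=27$ on, $T_n+\Delta$ exactly doubles. Hence $T_n\le2^{n+c}\Delta$ for an absolute constant $c$.

**Theorem 10.** At every state with $n$ stages left and $R>T_n$, every equilibrium yields the AV outcome almost surely.

*Proof.* See Appendix B. ∎

#### 3) Proof of Theorem 5

If $\Delta=0$, all $T_n$ vanish, and part 1 follows from Lemma 3 and Theorem 10. Part 2 follows from Theorem 9.

Now let $0<\Delta\le\bar R/3$. Lemma 7 gives $\nu_N\le N$, and Theorem 9 gives $\nu_N\le n^*$ for $N\ge n^*$. Since $\max_jK_j-\delta\ge\Delta/|J|$ and $L>1$,

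$$n^*\le\max\{L+\log_2|J|,\,5\}+6\le L+\log_2|J|+10.$$

This proves the upper bound on $\nu_N$.

For the lower bound, let $\ell\ge1$ be the largest index with $T_\ell\le\bar R$. Then $\ell>L-c-1$. Follow a realized path of any equilibrium, and let $R_m$ be the residual demand when $m$ stages are left. Let $m\le N$ be the largest index with $R_m>T_m$. By Theorem 10, almost surely $p=R_m/(2m+1)$. There are three possibilities.

- If $m\ge\min\{N,\ell\}$, then $p\le\bar R/(2\min\{N,\ell\}+1)$.
- If $m<\min\{N,\ell\}$, then $R_m\le R_{m+1}\le T_{m+1}$. The ratio $T_{m+1}/(2m+1)$ increases in $m\ge1$, so $p\le T_\ell/(2\ell-1)$.
- If there is no such $m$, Lemma 4 gives $p\le\Delta\le T_\ell/(2\ell-1)$.

In all cases $p\le\bar R/(2\min\{N,\ell-1\}+1)$. This is the lower bound with $c_0=c+2$. Finally, $N\le L-c_0$ implies $T_N<\bar R$, so the outcome is unique by Theorem 10. ∎

### C. Regulatory policies

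#### 1) Congestion charges and penalties

Suppose that each right left unused costs its holder a penalty $\phi\ge0$. Up to a constant in the importer's profit, this replaces $\delta$ by $\delta+\phi/e$. Parts 1 and 2 of Theorem 5 give the following.

**Corollary 11.** Under Assumptions 1 and 2, $p_N^{\max}\to0$ if and only if

$$\eta-\phi\;\le\;\alpha_A-\alpha_B-e\max_jK_j.$$

When this holds, all rights are used in every equilibrium and the penalty is never paid.

This supports the negative congestion charge suggested in [2] and gives its required size. With equal production costs and no penalty, the subsidy must reach $e\max_jK_j$ per unit. Coming close to the threshold achieves little: by part 3 of Theorem 5, dividing $\Delta$ by $2^t$ adds only $t$ effective stages, up to a bounded error.

#### 2) The secondary market

**Corollary 12.** Suppose that the total capacity $K$ can be reallocated before trading. All equilibria become competitive under every allocation if and only if $K\le\delta$.

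If $\delta<K\le|J|\delta$, an equal split ensures convergence. For large $N$, however, a transfer of all rights to one importer admits an equilibrium with strictly higher joint profit for the importers.

*Proof.* The largest value of $\Delta$ over all allocations is $(K-\delta)^+$. In the stated range, an equal split has $\Delta=0$ and joint profit $K(\delta+\bar R/(2N+1))$. After the transfer, Theorem 9 gives $K(\delta+\bar R/(2n^*+1))$. ∎

A limit on holdings must therefore apply after resale as well as in the primary auction.

#### 3) Use-it-or-lose-it

The equilibria of Theorem 9 use all rights by delivery, so they satisfy any target on utilisation. An early expiry date does limit the price.

**Corollary 13.** If unused rights are cancelled when $n\ge1$ stages remain, every equilibrium has $p\le\bar a/(2n+1)$ almost surely.

*Proof.* The remaining subgame has no rights. If its intercept $a$ is positive, Theorem 10 with $\Delta=0$ gives $p=a/(2n+1)$. Otherwise $p\le a\le0$. ∎

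## IV. Conclusion and future work

In the coupled market studied here, adding stages guarantees a competitive price exactly when no importer would withhold rights at that price. When a small capacity $\Delta$ could be withheld, only about $\log_2(\bar R/\Delta)$ stages are certain to have an effect. The price of transmission thus decides whether frequent trading can be relied upon to discipline the domestic duopoly.

These results concern the highest equilibrium price. The AV outcome remains an equilibrium outcome when $\Delta\le\bar R/3$, and we do not claim that generators will select the stalled one. In particular, the threat in Case 1 of Lemma 8 leaves the domestic generators with zero profit, and we have not examined equilibrium refinements. We also leave open the cases of imports dearer than domestic production, more than two domestic generators, uncertain demand, and the repurchase of contracts.

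## Appendix

### A. Proof of Lemmas 6 and 7

We use the identities $\rho_n=2\rho_{n-1}+1=\rho_{n-1}+2^{n-1}$ and $M_{n-1}=\rho_n+\rho_{n-1}$.

**States in $\mathcal C_n$ satisfy the hypothesis of Lemma 7.** Put $v=k-\rho_n\delta$, so that $M_nu=v+R$.

If $u\le0$, then $k<a$, because the state is not in $\mathcal X_n$. Hence $R>0$ and $v<0$.

If $u>0$, then $v<\tau_nu$. Hence $R>(M_n-\tau_n)u>0$, and

$$v<\frac{\tau_n}{M_n-\tau_n}R\le\theta_nR.$$

The last inequality holds because the ratio equals $1/3$ for $n=1$, equals $5/11$ for $n=2$, and is below $2$ for $n\ge3$.

For $n=1$, both lemmas follow by substitution in (3). Let $n\ge2$ and assume Lemma 6 for $n-1$ stages. In each construction below, the prescribed sales and all unilateral deviations are followed by the reference equilibrium. With a single holder, so are simultaneous deviations, and the equilibrium is then pure.

**Lemma 7, and hence the region $\mathcal C_n$.** Let $p=R/(2n+1)$. Each importer sells all its rights, and each domestic generator sells $p$. The continuation is in $\mathcal C_{n-1}$, and the outcome is (2).

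A domestic deviation leads to a state without rights, which lies in $\mathcal X_{n-1}$ or $\mathcal C_{n-1}$. By (4), the deviator earns at most $0$ or $p'(2np-np')\le np^2$.

Now let an importer with rights $k$ deviate. It is the only holder left, and the residual demand is $\sigma p>0$, where $\sigma=2n-1\le\rho_n$. The state is therefore not in $\mathcal X_{n-1}$. In $\mathcal C_{n-1}$ its profit is unchanged.

In $\mathcal F_{n-1}$ it sells $k+\sigma p-\rho_np'$, and it cannot gain unless $t=p'-p>0$. Its gain equals

$$t\big[k-\rho_n\delta-(2\rho_n-\sigma)p\big]-\rho_nt^2-(\rho_n-\sigma)p(p+\delta).$$

For $n\ne3$, the bracket is non-positive by hypothesis, so the gain is negative. For $n=3$, the hypothesis gives $k-\rho_3\delta\le14p$. The gain is then at most $5tp-7t^2-2p^2<0$.

**The region $\mathcal F_n$.** Each domestic generator sells $2^{n-1}u$, and the importer sells $2^{n-1}(u+\delta)$. The next state has

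$$a'=\rho_{n-1}\delta+M_{n-1}u,\qquad k'\ge\rho_{n-1}\delta+(\tau_n-2^{n-1})u.$$

Here $\tau_n-2^{n-1}$ equals $9/8$ for $n=2$ and $M_{n-1}$ for $n\ge3$. It is at least $\tau_{n-1}$ in both cases. The next state is thus in $\mathcal F_{n-1}$, with the same margin $u$.

For a domestic deviator, $b=\rho_{n-1}\delta+2\rho_nu$. If the continuation is in $\mathcal F_{n-1}$, it earns $\rho_np'(2u-p')\le\rho_nu^2$, which is its prescribed profit. In $\mathcal X_{n-1}$ it earns at most $0$.

For $n\ge3$ these are the only possibilities. To see this, let $u'$ be the value of $u$ in the new state, so that $u'\le2\rho_nu/M_{n-1}$. If $u'\le0$, the state is in $\mathcal X_{n-1}$. If $u'>0$, it is in $\mathcal F_{n-1}$, because

$$\tau_{n-1}u'\le\frac{4\rho_{n-1}\rho_n}{\rho_n+\rho_{n-1}}\,u\le M_{n-1}u.$$

For $n=2$ the continuation may also be in $\mathcal C_1$. The deviator then earns at most

$$p'\Big(\frac{39}8u-2p'\Big)\le\frac{1521}{512}u^2<3u^2.$$

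For the importer, $b=\rho_n(\delta+2u)$. If $n\ge3$, then $b\le k$, so its deviations do not lead to $\mathcal C_{n-1}$. If $n=2$, then $2n-1=\rho_n$. In $\mathcal X_{n-1}$ we have $p'\le0$. In every case, (4) bounds its sales by $b-\rho_np'$. Its profit is at most $0$ if $p'+\delta<0$. Otherwise it is at most

$$\rho_n(p'+\delta)(\delta+2u-p')\le\rho_n(u+\delta)^2,$$

which is its prescribed profit.

**The region $\mathcal X_n$.** The domestic generators sell nothing, and the importer sells $(a-\delta)^+$. The next state has intercept $\min\{a,\delta\}$ and lies in $\mathcal X_{n-1}$, which gives the assigned outcome. A domestic deviation only lowers the intercept, so it stays in $\mathcal X_{n-1}$ and earns at most $0$.

If $a\le\delta$, the importer earns its monopoly profit, which no deviation can exceed. If $a>\delta$, it earns $\delta a$. Its deviations keep $R\le0$, so they lead to $\mathcal X_{n-1}$ or $\mathcal F_{n-1}$. By (4), they earn

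$$\delta a+p'(a-\delta)-p'^2\quad\text{with }p'\le0,$$

or

$$\delta a+p'(a-\rho_n\delta)-\rho_np'^2\quad\text{with }p'>0.$$

Both are at most $\delta a$, because $\delta<a\le\rho_n\delta$. This completes the induction. ∎

### B. Proof of Theorem 10

The case $n=1$ is Lemma 4. Assume the theorem for up to $n$ stages. Fix an equilibrium and a history, including the current signal, with $n+1$ stages left and $R>T_{n+1}$. Write $T=T_n$ and $\mu=2n+1$, and note that $T\ge\Delta$.

Fix a domestic generator. Let $s\le R$ be $R$ minus the current sale of its domestic rival. If the generator sells $f$, the next residual demand is $y=s-f$. Let $\pi(f)$ be its expected profit, conditional on the current sales of all other generators. We use three facts.

- If $y>T$, the induction hypothesis gives

$$\pi(f)=Q(s,f):=\frac{(s-f)(ns+(n+1)f)}{\mu^2}=\frac{ns^2+f\,(s-(n+1)f)}{\mu^2}.$$

- We have $\pi(0)\ge0$, since the generator can abstain in every later stage.
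- If $f>0$ and $y<-\Delta$, then $p<0$ almost surely by Lemma 4, so $\pi(f)<0$.

Current sales are independent across generators. Suppose that every $f$ in some set gives a strictly lower $\pi$ than a fixed alternative, for almost all sales of the others. Then this set has probability zero in equilibrium, and we say that it is *eliminated*.

**Step 1: for $n\le26$, both domestic sales are at most $R/3$.** Here $R>288\mu^2T$. If $y\le T$ and $p>0$, Lemma 4 bounds $p$ by $2T$ and the generator's total sales by $s+\Delta\le2R$. Hence

$$y\le T\quad\Longrightarrow\quad\pi(f)\le4TR<\frac{R^2}{72\mu^2}.\tag{6}$$

First compare $f>R/2$ with $0$. If $s\le R/3$, then $y<-R/6<-\Delta$, so $\pi(f)<0\le\pi(0)$. If $s>R/3$, then $\pi(0)=ns^2/\mu^2>R^2/(9\mu^2)$. This exceeds $\pi(f)$ by (6) when $y\le T$. It also exceeds $\pi(f)$ when $y>T$, because $(n+1)f>s$.

Sales above $R/2$ are thus eliminated for both generators, and $s\ge R/2$ almost surely.

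Next compare $f\in(R/3,R/2]$ with $R/4$. Since $y\ge0$, we have $Q(s,f)\ge0$. By (6), $\pi(f)<Q(s,f)+R^2/(72\mu^2)$ for every value of $y$. On the other hand, $\pi(R/4)=Q(s,R/4)$, and

$$Q(s,R/4)-Q(s,f)=\frac{(f-R/4)\big((n+1)(f+R/4)-s\big)}{\mu^2}\ge\frac{R^2}{72\mu^2}.$$

These sales are eliminated too.

**Step 2: for $n\ge27$, both domestic sales are at most $R/4$.** Here $R>2T+\Delta$. We first prove that

$$s>T\ \text{ and }\ f\ge s/4\quad\Longrightarrow\quad\pi(f)<\frac{s^2}{4n+5}\le\frac{ns^2}{\mu^2}=\pi(0).\tag{7}$$

It suffices to prove the strict bound for the realized profit on almost every continuation path with $p>0$. Let $R_m$ be the residual demand on this path when $m\le n$ stages are left. Then $R_1\le\dots\le R_n=y\le3s/4$.

Suppose that $R_m\le T_m$ for all $m\le n$. By Lemma 4, $p\le\Delta$ and the generator sells at most $s+\Delta\le2s$. Its profit is at most $2\Delta s$. This is below $s^2/(4n+5)$, because $s>T\ge3\cdot2^{n-1}\Delta\ge2(4n+5)\Delta$.

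Otherwise, let $m\le n$ be the largest index with $R_m>T_m$, and put $z=R_m/s\le3/4$. By induction, $p=zs/(2m+1)$, all rights are used, and the domestic rival sells at least $mp$ after the current stage. By (1), the generator sells at most $s-(m+1)p\le s(1-z/2)$ in total. Its profit is at most

$$s^2\,\frac{z(2-z)}{4m+2}.$$

If $m<n$, the maximality of $m$ gives $R_m\le R_{m+1}\le T_{m+1}\le2^{m+1-n}T$, so $z<2^{m+1-n}$. We can now bound the fraction in each case.

- If $m\ge n-1$, it is at most $\dfrac{15/16}{4n-2}$.
- If $m=n-2$, it is at most $\dfrac{3/4}{4n-6}$.
- If $m\le n-3$, it is at most $\dfrac{2^{m+2-n}}{4m+2}\le\dfrac{1/2}{4n-10}$, since $2^m/(4m+2)$ increases for $m\ge1$.

For $n\ge27$, each of these is less than $1/(4n+5)$. This proves (7).

Now compare $f>\max\{T+\Delta,R/4\}$ with $0$. If $s\le T$, then $y<-\Delta$ and $\pi(f)<0\le\pi(0)$. If $s>T$, then (7) applies. Such sales are eliminated for both generators. Therefore, almost surely,

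$$s\ge\min\{R-T-\Delta,\ 3R/4\}>T.$$

A second application of (7) eliminates every $f>R/4$.

**Step 3: conclusion.** In both ranges of $n$, the domestic sales are almost surely bounded by a number $\bar f$ with $R-2\bar f>T$. For some $\varepsilon>0$, the expected profit from any $f\in[0,\bar f+\varepsilon]$ is therefore $\mathbb E\,Q(s,f)$. This is a strictly concave quadratic in $f$, with vertex $\mathbb E[s]/(2n+2)>0$. An optimal sale in $[0,\bar f]$ must equal this vertex.

Both domestic generators therefore play pure sales, with

$$f_1=\frac{R-f_2}{2n+2},\qquad f_2=\frac{R-f_1}{2n+2}.$$

Hence $f_1=f_2=R/(2n+3)$. The next residual demand exceeds $T$, whatever the importers sell. By the induction hypothesis, $p=R/(2n+3)$, each domestic generator sells $(n+1)p$ in total, and all rights are used. This is the AV outcome for $n+1$ stages. ∎
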